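# On the attractors of a projected dynamical system for strongly pseudomonotone variational inequalities on a ball

Claude

*Autonomous unpublished manuscript*

**Abstract** The projected dynamical system of a strongly pseudomonotone, Lipschitz continuous variational inequality has one equilibrium for every step size, and this equilibrium is globally exponentially stable for small step sizes. We ask which other dynamics can occur when the feasible set is a Euclidean ball. If the solution is the center, all feasible trajectories converge exponentially for every step size. For any other interior solution and any even dimension $n\ge 6m+4$, we construct one strongly monotone affine operator and one step size with the following property. After the operator is multiplied by a suitable positive function, any given smooth flow without rest points on a closed $m$-manifold appears, up to a time change, on a locally exponentially stable invariant manifold. The multipliers stay within a tolerance of $1$ prescribed at the outset, and the moduli of strong pseudomonotonicity and Lipschitz continuity do not depend on the flow.

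**Keywords** Projected dynamical system · Strong pseudomonotonicity · Variational inequality · Invariant manifold · Universality

## 1 Introduction

This paper concerns the long-time behavior of the system

$$\frac{dx}{dt}=\lambda\{-x+P_\Omega(x-\alpha F(x))\},\qquad \lambda,\alpha>0, \tag{1}$$

where $P_\Omega$ is the projection onto a closed convex set $\Omega$. Its equilibria are the solutions of the variational inequality defined by $F$ and $\Omega$. It is therefore used as a continuous-time solver, often under the name of projection neural network [18].

Let $F$ be Lipschitz continuous with modulus $L$. Pappalardo and Passacantando [14] proved global exponential stability when $F$ is strongly monotone with modulus $\gamma$ and $\alpha<2\gamma/L^2$. Hu and Wang [7] treated strongly pseudomonotone operators with $\gamma>2L$. Ha, Strodiot and Vuong [6] covered all strongly pseudomonotone Lipschitz operators: the equilibrium is unique for every $\alpha$, and it is globally exponentially stable for $\alpha<2\gamma/L^2$. The estimates of [17], recalled in [10, Proposition 2.1], extend this range to $\alpha<4\gamma/L^2$.

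Of the two conclusions of [6], only uniqueness is free of a condition on $\alpha$. Does strong pseudomonotonicity restrict the dynamics away from the equilibrium in any other way, once that condition is dropped? The examples of [6] suggest a narrow form of this question. All three are posed on balls, and the second operator, $(8-\|x\|)x$, is a positive function times a strongly monotone linear map. We therefore take $\Omega$ to be the unit ball and

$$F(x)=c(x)\,A(x-x^*), \tag{2}$$

where $A$ has positive definite symmetric part, $\|x^*\|<1$ and $c>0$. The factor $c$ does not change the solution of the variational inequality. It can be viewed as a state-dependent error in the gain $\alpha$.

The answer depends on the position of $x^*$. If $x^*=0$, or if $c$ is constant, all feasible trajectories converge exponentially for every $\alpha$ (Theorem 1). Our main result, Theorem 2, treats $x^*\neq0$. Given $m$, an even $n\ge6m+4$ and a tolerance $\theta$, we fix $A$, $\alpha$ and a function $c_0$. Every smooth flow without rest points on a closed $m$-manifold is then realized, up to a time change, on a locally exponentially stable invariant manifold of (1). The required factor satisfies $|c-1|<\theta$ and can be taken arbitrarily $C^1$-close to $c_0$. The orbits are reproduced exactly, so no structural stability is assumed.

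Realization theorems of this kind include those of Smale [15] for competing species and Tao [16] for potential wells, and the approximation theorem of [1] for replicator dynamics. Closer to (1), attracting periodic orbits have been found for best-response dynamics in strongly monotone games [5] and for linear-threshold networks under a total Hurwitz condition [19]. We know of no realization theorem for (1) under strong pseudomonotonicity. The difficulty is that the set, the matrix and the step size are fixed before the flow is given, so only one scalar function remains free.

The proof borrows several classical devices: rapidly rotating maps as in Nash [12], Ostrand's covering theorem [13], flat outputs [3], damping feedback [8], and pole assignment through a Sylvester equation [2].

Section 2 collects definitions and auxiliary facts. Section 3 contains the two theorems, Sect. 4 gives examples, and Sect. 5 concludes.

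## 2 Preliminaries

From now on $\Omega$ is the closed unit ball of $\mathbb R^n$, so that $P_\Omega(z)=z/\max\{1,\|z\|\}$. Other balls reduce to this one by translation and scaling. Problem VI$(F,\Omega)$ asks for $x^*\in\Omega$ such that $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$. A trajectory of (1) starting in $\Omega$ stays there, because variation of constants expresses $x(t)$ as an average of $x(0)$ and points of $\Omega$.

**Definition 1** Let $\gamma>0$. The operator $F$ is

(a) *strongly monotone* with modulus $\gamma$ if $\langle F(y)-F(x),y-x\rangle\ge\gamma\|y-x\|^2$ for all $x,y\in\Omega$;

(b) *strongly pseudomonotone* with modulus $\gamma$ if, for all $x,y\in\Omega$,
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge\gamma\|y-x\|^2 .$$

**Definition 2** A compact invariant set $\Gamma$ is *locally exponentially stable* if there are $C,\beta>0$ such that every trajectory starting sufficiently near $\Gamma$ satisfies
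$$\operatorname{dist}(x(t),\Gamma)\le Ce^{-\beta t}\operatorname{dist}(x(0),\Gamma)\qquad\forall t\ge0 .$$

Smooth means $C^\infty$, and a closed manifold is a compact smooth manifold without boundary. The derivative of a scalar or vector function $h$ along a vector field $\xi$ is written $\xi h$. We put $\|u\|_{C^1}=\max\{\sup|u|,\sup\|\nabla u\|\}$.

**Lemma 1** *Let $F$ be given by (2), where $\langle Av,v\rangle\ge\kappa\|v\|^2$ for some $\kappa>0$, and $c$ is $C^1$ with $\inf c>0$. On $\Omega$, the operator $F$ is strongly pseudomonotone with modulus $\kappa\inf c$ and Lipschitz continuous with modulus $3\|A\|\,\|c\|_{C^1}$. The only equilibrium of (1) is $x^*$.*

*Proof* If $\langle F(x),y-x\rangle\ge0$, then $\langle A(x-x^*),y-x\rangle\ge0$. Hence $\langle A(y-x^*),y-x\rangle\ge\kappa\|y-x\|^2$, and we multiply by $c(y)$. The Lipschitz bound follows from the product rule and $\|x-x^*\|\le2$. Finally $F(x^*)=0$, and the equilibrium is unique by [6, Theorem 1]. □

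**Lemma 2** *Let $\mathcal U$ be an open cover of a closed $m$-manifold and let $K\ge m+1$. There are $K$ families, each consisting of pairwise disjoint open subsets of members of $\mathcal U$, such that any $m+1$ of these families together cover the manifold.*

*Proof* This is a special case of [13, Theorem 1]. □

**Lemma 3** *Let $\Gamma\subset\mathbb R^n$ be compact, let $\rho>0$, and let $u_1$ be smooth near $\Gamma$. Suppose that $|u_1|\le\rho$ and $\|\nabla u_1\|\le\rho$ on $\Gamma$, and that $u_1|_\Gamma$ is $\rho$-Lipschitz. Then there is a smooth $u:\mathbb R^n\to\mathbb R$ that equals $u_1$ near $\Gamma$ and satisfies $\|u\|_{C^1}\le3\rho$.*

*Proof* The function $u_1$ is $2\rho$-Lipschitz on some neighborhood $U$ of $\Gamma$. Otherwise a sequence of violating pairs would converge to a pair $y,y'\in\Gamma$. This contradicts the Lipschitz hypothesis if $y\ne y'$, and the gradient bound if $y=y'$. We may also assume $|u_1|\le2\rho$ on $U$.

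By McShane's theorem [9] and truncation, $u_1|_U$ extends to a $2\rho$-Lipschitz function $\tilde u$ on $\mathbb R^n$ with $|\tilde u|\le2\rho$. Let $\chi$ be a smooth cutoff with compact support in $U$, with $0\le\chi\le1$ and $\chi=1$ near $\Gamma$. Put $u=\chi\tilde u+(1-\chi)\hat u$, where $\hat u$ is a mollification of $\tilde u$. Then $u$ is smooth, $|u|\le2\rho$, and $\|\nabla u\|\le2\rho+\|\nabla\chi\|\,|\tilde u-\hat u|$. A sufficiently fine mollification gives the claim. □

## 3 Stability and realization of flows

We begin with two cases that need no condition on $\alpha$. The second is a consequence of Fukushima's descent property for the regularized gap function [4], and is included for comparison.

**Theorem 1** *Let $\alpha,\lambda>0$ and $x(0)\in\Omega$.*

*(a) If $F$ is Lipschitz continuous and strongly pseudomonotone with modulus $\gamma$, and the solution of VI$(F,\Omega)$ is $0$, then*
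$$\|x(t)\|\le e^{-\lambda\min\{1,\alpha\gamma\}t}\|x(0)\|.$$

*(b) If $F(x)=A(x-x^*)$ with $x^*\in\Omega$ and $\langle Av,v\rangle\ge\kappa\|v\|^2$, $\kappa>0$, then*
$$\|x(t)-x^*\|\le\frac{\alpha\|A\|}{\min\{1,\alpha\kappa\}}\,e^{-\lambda\min\{1/2,\alpha\kappa\}t}\|x(0)-x^*\|.$$

*Proof* Write $y=P_\Omega(x-\alpha F(x))$.

(a) We have $\langle F(x),x\rangle\ge\gamma\|x\|^2$, and $y$ is $x-\alpha F(x)$ multiplied by a number in $(0,1]$. Hence $\langle x,y\rangle\le\max\{0,1-\alpha\gamma\}\|x\|^2$. The estimate follows by differentiating $\|x\|^2$.

(b) Let $g(x)=\max_{z\in\Omega}\{\alpha\langle F(x),x-z\rangle-\frac12\|x-z\|^2\}$. The unique maximizer is $y$. With $d=x-y$, we have $\nabla g=\alpha F+\alpha A^Td-d$. The projection inequality gives $\alpha\langle F,d\rangle\ge\|d\|^2$, so $g\ge\frac12\|d\|^2$. Therefore
$$\frac{dg}{dt}=-\lambda\Big(g-\tfrac12\|d\|^2+\alpha\langle Ad,d\rangle\Big)\le-\lambda\min\{1,2\alpha\kappa\}\,g .$$
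Clearly $g\le\frac12\alpha^2\|A\|^2\|x-x^*\|^2$. Taking $z=x+s(x^*-x)$ with $s=\min\{1,\alpha\kappa\}$ gives $g\ge\frac12s^2\|x-x^*\|^2$. These three inequalities prove (b). □

When the projection is active, the velocity in (1)–(2) is a positive multiple of $-A(x-x^*)-\mu x$, where the number $\mu>0$ depends on $c$. If $x^*=0$, the last term only adds damping. If $x^*\ne0$, it acts near $x^*$ as a push in an almost fixed direction, and a well-timed push can sustain oscillations. We first study this effect in a model system.

Let $m\ge1$, $K=3m+1$, and $n=2N$ with $N>K$. Identify $\mathbb R^n$ with $\mathbb C^N$, so that $\langle y,z\rangle=\operatorname{Re}\sum_ky_k\bar z_k$. Define a skew-symmetric map $S$ and compact sets $\Sigma_\delta$ by
$$Sy=(iky_k)_{k=1}^N,\qquad \Sigma_\delta=\{y:\ \|Sy\|=\delta,\ y_k=0\text{ for }k>K\}.$$
Note that $\|y\|\le\delta$ on $\Sigma_\delta$. Given $b\in\mathbb C^N$ with $b_{\min}:=\min_k|b_k|>0$, the model system is

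$$\frac{dy}{dt}=V(y):=Sy-u(y)(b+y), \tag{3}$$

where $u$ is real-valued. In Lemmas 4–6, $\xi$ is a smooth nowhere vanishing vector field on a closed $m$-manifold $M$.

**Lemma 4** *There are smooth real functions $a_k\ge0$ and $t_k$ on $M$, $1\le k\le K$, such that $\xi t_k=1$ near $\operatorname{supp}a_k$ and $a=(a_1,\dots,a_K)$ embeds $M$ in $\mathbb R^K$. Moreover, $\sum_kk^2a_k^2$ can be made uniformly as close to $1$ as desired.*

*Proof* By the flow box theorem, $M$ is covered by open sets on which the equation $\xi t=1$ has a smooth solution. Apply Lemma 2 to this cover, and let $U_k$ be the union of the $k$th family. Since its members are disjoint, the equation has a solution on $U_k$. Every point belongs to at least $K-m=2m+1$ of the sets $U_k$.

Exhaust each $U_k$ by relatively compact open subsets. By compactness of $M$, the last property already holds at a finite stage. Hence there are smooth $\chi_k\ge0$, supported in $U_k$, at least $2m+1$ of which are positive at each point. After division by a common positive function, $\sum k^2\chi_k^2=1$. Cutting off the solution on $U_k$ gives $t_k$.

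Regard $M$ as a submanifold of some $\mathbb R^J$, and put $a_k(p)=\chi_k(p)e^{\langle v_k,p\rangle}$, with a parameter $v=(v_k)\in\mathbb R^{JK}$. For a set $I$ of $2m+1$ indices, let $W_I$ be the open set where $\chi_k>0$ for all $k\in I$. Consider the maps
$$(v,p,p')\mapsto\big(\log a_k(p)-\log a_k(p')\big)_{k\in I},\qquad (v,p,w)\mapsto\big(d_p\log a_k(w)\big)_{k\in I},$$
where $p\neq p'$ lie in $W_I$ and $0\ne w\in T_pM$. Differentiation in $v$ shows that both are submersions into $\mathbb R^{2m+1}$. Their zero sets are thus empty or of dimension $JK-1$, and project to null sets of parameters.

Choose $v$ small and outside these finitely many null sets. Since the sets $W_I$ cover $M$, the map $a$ is an immersion. If $a(p)=a(p')$, then $p$ and $p'$ lie in a common $W_I$, so $p=p'$. □

**Lemma 5** *Let $\delta,\rho>0$. There are $\varepsilon>0$, a smooth embedding $Y:M\to\mathbb R^n$ and a smooth real function $u_0$ on $\Gamma=Y(M)$ such that*

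$$\varepsilon\,\xi Y=SY-u_0(Y)(b+Y). \tag{4}$$

*Moreover, $\Gamma$ lies within distance $\rho$ of $\Sigma_\delta$, $|u_0|\le\rho$, and $u_0$ is $\rho$-Lipschitz for the Euclidean distance.*

*Proof* Fix $a_k,t_k$ from Lemma 4. For $0<\varepsilon\le1$, define $\zeta:M\to\mathbb C^N$ by
$$\zeta_k=a_ke^{ikt_k/\varepsilon}\quad(k\le K),\qquad\zeta_k=0\quad(k>K).$$
Since $\|S\zeta\|^2=\sum k^2a_k^2$, we may assume that $\delta\zeta(M)$ lies within $\rho/2$ of $\Sigma_\delta$ for every $\varepsilon$. For $p,p'\in M$ we have

$$\Delta:=\|\zeta(p)-\zeta(p')\|\ge\|a(p)-a(p')\|. \tag{5}$$

Below, $C$ denotes constants independent of $\varepsilon,p,p'$. Call a smooth function $r$ on $M$, depending on $\varepsilon$, *negligible* if, for all small $\varepsilon$,
$$|r|\le C\sqrt\varepsilon\qquad\text{and}\qquad|r(p)-r(p')|\le C\sqrt\varepsilon\,\Delta .$$

We claim that $\varepsilon^l(\xi^la_k)e^{ikt_k/\varepsilon}$ is negligible for each $l\ge1$. The first bound is clear. Because $a$ is an embedding, (5) shows that any fixed smooth function on $M$ changes by at most $C\Delta$ between $p$ and $p'$. It therefore suffices to estimate $\varepsilon^l|\xi^la_k(p)|E$, where
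$$E=\big|e^{ikt_k(p)/\varepsilon}-e^{ikt_k(p')/\varepsilon}\big|.$$
We have
$$\varepsilon E\le k|t_k(p)-t_k(p')|\le C\Delta,\qquad a_k(p)E\le|\zeta_k(p)-\zeta_k(p')|+|a_k(p)-a_k(p')|\le2\Delta .$$
The first inequality settles the case $l\ge2$. For $l=1$, Taylor's formula along an orbit and the condition $a_k\ge0$ give Glaeser's inequality $(\xi a_k)^2\le2a_k\sup|\xi^2a_k|$. Hence
$$\varepsilon|\xi a_k(p)|E\le C\sqrt\varepsilon\,\sqrt{(a_k(p)E)(\varepsilon E)}\le C\sqrt\varepsilon\,\Delta,$$
which proves the claim.

Put $D=\varepsilon\xi$. For a fixed polynomial $R$ and $k\le K$, we have $R(D)\zeta_k=e^{ikt_k/\varepsilon}R(ik+D)a_k$. By the claim and complex conjugation,

$$R(D)\zeta_k-R(ik)\zeta_k\quad\text{and}\quad R(D)\bar\zeta_k-R(-ik)\bar\zeta_k\quad\text{are negligible.} \tag{6}$$

Let $Q(\nu)=\prod_{j=-N}^N(\nu-ij)$ and $Q_j(\nu)=Q(\nu)/(\nu-ij)$. Define the real function
$$h=\frac1{Q_0(0)}-2\delta\operatorname{Re}\sum_{k=1}^K\frac{\zeta_k}{b_kQ_k(ik)},$$
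and set
$$\varphi=Q(D)h,\qquad z_0=Q_0(D)h,\qquad Z_k=-b_kQ_k(D)h\quad(1\le k\le N).$$
The functions $\varphi$ and $z_0$ are real, and the definitions give the exact identities

$$Dz_0=\varphi,\qquad DZ=SZ-\varphi b. \tag{7}$$

The polynomial $Q_j$ vanishes at every root of $Q$ except $ij$. Thus (6) shows that $\varphi$, $z_0-1$ and the components of $Z-\delta\zeta$ are negligible.

For small $\varepsilon$, put $Y=Z/z_0$. Since $\zeta$ is bounded uniformly in $\varepsilon$, both $\varphi/z_0$ and the components of $Y-\delta\zeta$ are negligible. In particular, $\|Y(p)-Y(p')\|\ge\delta\Delta/2$ for small $\varepsilon$. By (5), $Y$ is then an injective immersion, hence an embedding.

Define $u_0$ by $u_0\circ Y=\varphi/z_0$. Then (7) gives (4). The supremum and the Lipschitz constant of $u_0$ are $O(\sqrt\varepsilon)$, as is $\sup\|Y-\delta\zeta\|$. Taking $\varepsilon$ small completes the proof. □

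**Lemma 6** *Let $0<\delta\le b_{\min}/8$ and $\rho>0$. There are $\varepsilon>0$, a smooth embedding $Y:M\to\mathbb R^n$ and a smooth $u:\mathbb R^n\to\mathbb R$ with $\|u\|_{C^1}\le\rho$, such that $V\circ Y=\varepsilon\,\xi Y$. The manifold $\Gamma=Y(M)$ lies within distance $\rho$ of $\Sigma_\delta$ and is locally exponentially stable for (3).*

*Proof* Let $\sigma\in(0,1)$ be small, with $\sigma^2\le\min\{\delta,\rho\}$. Apply Lemma 5 with $\sigma^2$ in place of $\rho$. Then $\|y\|\le2\delta\le b_{\min}/4$ on $\Gamma$.

Let $\pi_\Gamma$ be the nearest-point projection onto $\Gamma$, which is smooth near $\Gamma$, and put
$$u_1(y)=u_0(\pi_\Gamma y)+\sigma\langle b+y,\ y-\pi_\Gamma y\rangle .$$
At a point of $\Gamma$, the tangential part of $\nabla u_1$ has norm at most $\sigma^2$, and its normal part is $\sigma$ times the normal part of $b+y$. Lemma 3 gives a smooth $u$, equal to $u_1$ near $\Gamma$, with $\|u\|_{C^1}\le3\sigma(1+2\|b\|)$. This is at most $\rho$ for small $\sigma$. By (4), $V\circ Y=\varepsilon\,\xi Y$, so $\Gamma$ is invariant.

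Let $y(t)$ be a trajectory in $\Gamma$. The adjoint of the linearized equation is

$$\dot w=-V'(y)^Tw=Sw+u(y)w+\langle b+y,w\rangle\nabla u(y). \tag{8}$$

Solutions of (8) have constant inner product with solutions of the linearized equation. Since the linearized flow maps tangent spaces of $\Gamma$ onto tangent spaces, (8) maps normal spaces onto normal spaces. If $w(0)$ is a unit normal vector, it follows that

$$\frac12\frac d{dt}\|w\|^2=u(y)\|w\|^2+\sigma\langle b+y,w\rangle^2 . \tag{9}$$

In the following estimates in $\sigma$, the implied constants depend only on $b$. Gronwall's inequality applied to (8) gives $w(t)=e^{St}w(0)+O(\sigma)$ on $[0,2\pi]$. By orthogonality of the trigonometric functions,
$$\int_0^{2\pi}\langle b,e^{St}w(0)\rangle^2dt=\pi\sum_k|b_k|^2|w_k(0)|^2\ge\pi b_{\min}^2 .$$
Consequently, for small $\sigma$,
$$\Big(\int_0^{2\pi}\langle b+y,w\rangle^2dt\Big)^{1/2}\ge\Big(\sqrt\pi-\frac{\sqrt{2\pi}}4\Big)b_{\min}-O(\sigma)\ge b_{\min}.$$
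Since $|u|\le\sigma^2$ on $\Gamma$, integration of (9) yields
$$\|w(2\pi)\|^2\ge1+2\sigma b_{\min}^2-O(\sigma^2)\ge1+\sigma b_{\min}^2=:\Lambda^2 .$$
All smallness conditions on $\sigma$ involve only $b,\delta,\rho$. Thus $\sigma$ can be fixed before Lemma 5 is applied.

Let $\Phi$ be the time-$2\pi$ map of (3), and let $y\in\Gamma$. Every unit normal vector at $\Phi(y)$ equals $w(2\pi)$ for a normal solution of (8) with $\|w(0)\|\le1/\Lambda$. Hence, for any vector $v$, the normal part of $\Phi'(y)v$ has norm at most $\|v\|/\Lambda$. By Taylor's formula and compactness,
$$\operatorname{dist}(\Phi(y+v),\Gamma)\le\|v\|/\Lambda+C\|v\|^2$$
for small $v$, uniformly in $y\in\Gamma$. Near $\Gamma$, the map $\Phi$ therefore contracts the distance to $\Gamma$ by a fixed factor less than $1$. Iteration, together with Gronwall's inequality for intermediate times, proves local exponential stability. □

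We can now transfer the construction to (1).

**Theorem 2** *Let $m\ge1$, let $n\ge6m+4$ be even, let $x^*\in\mathbb R^n$ satisfy $0<\|x^*\|<1$, and let $0<\theta<1$. There are a matrix $A$ with positive definite symmetric part, a step size $\alpha>0$, and a smooth function $c_0$, equal to $1$ outside a compact set, with the following property.*

*Let $\xi$ be any smooth nowhere vanishing vector field on any closed $m$-manifold $M$, and let $\eta>0$. Then there are a smooth function $c$, a number $\lambda>0$ and a smooth embedding $X:M\to\operatorname{int}\Omega$ such that:*

*(a) $\sup|c-1|<\theta$ and $\|c-c_0\|_{C^1}<\eta$;*

*(b) for $F(x)=c(x)A(x-x^*)$, the right-hand side $f$ of (1) satisfies $f\circ X=\tau\,\xi X$, where $\tau:M\to(1-\theta,1+\theta)$ is smooth;*

*(c) $X(M)$ is locally exponentially stable for (1).*

*Proof* **Step 1: choice of coordinates and of $\alpha$.** Choose $0<r<\min\{\|x^*\|,1-\|x^*\|\}$ so small that

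$$\left|\frac{a+\sqrt{a^2+1-\|x\|^2}}{\sqrt{1-\|x^*\|^2}}-1\right|\le\frac\theta2\qquad\text{whenever }|a|\le r,\ \|x-x^*\|\le r. \tag{10}$$

Orthogonal maps commute with $P_\Omega$, and $N=n/2>K$. We may therefore assume that
$$x_k^*\ne0\ \text{ for all }k,\qquad\sum_{k\le K}|x_k^*|^2\le r^2 .$$
Put
$$\delta=\frac1{32}\min_k|x_k^*|,\qquad\alpha=\frac{\sqrt{1-\|x^*\|^2}}\delta,\qquad A=\kappa I-S,\qquad G(x)=A(x-x^*),$$
where $\kappa\in(0,1)$ will be fixed in Step 3.

**Step 2: a projective change of variables.** Let $q=Ax^*$ and $B=2\kappa I-S$, and define $\ell\in\mathbb C^N$ by $\ell_k=1/\bar q_k$. Since $|q_k|\ge32k\delta$, we have $\|\ell\|\le1/(16\delta)$. Define a real linear map $T$ by
$$Ty=4\kappa\int_0^\infty e^{-2\kappa t}\langle\ell,e^{-St}y\rangle\,e^{St}q\,dt .$$
Integrating the $t$-derivative of the integrand gives the Sylvester equation

$$BTy+TSy=4\kappa\langle\ell,y\rangle q. \tag{11}$$

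The $j$th component of $\langle\ell,e^{-St}y\rangle e^{St}q$ is
$$e^{ijt}q_j\sum_k\operatorname{Re}\big(e^{-ikt}y_k/q_k\big).$$
This is a trigonometric polynomial with constant term $y_j/2$, and its coefficients stay bounded as $\kappa\to0$. Hence $T=I+O(\kappa)$. For small $\kappa$ we can define $b=T^{-1}B^{-1}q$, and then $b\to x^*$ as $\kappa\to0$. Put
$$\omega(y)=1+4\kappa\langle\ell,y\rangle,\qquad\Psi(y)=\frac{T(b+y)}{\omega(y)} .$$
As $\kappa\to0$, the map $\Psi$ tends to the translation $y\mapsto x^*+y$ in $C^1$ on the unit ball. Thus, for small $\kappa$, it is a diffeomorphism of the open unit ball onto its image, and $\delta\le b_{\min}/8$.

Write $x=\Psi(y)$. From (11) and $BTb=q$ we obtain
$$\frac{TSy}{\omega(y)}=-Bx+q=-G(x)-\kappa x .$$
Differentiation of $\Psi$ now gives, for every real number $u$,

$$\Psi'(y)\big[Sy-u(b+y)\big]=-G(x)-\mu x, \tag{12}$$

where
$$\mu=\mu(y,u)=\kappa\Big(1+\frac{4\langle\ell,Sy\rangle}{\omega(y)}\Big)+u\,\frac{1-4\kappa\langle\ell,b\rangle}{\omega(y)} .$$
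On $\Sigma_\delta$ we have $4|\langle\ell,Sy\rangle|\le1/4$ and $\omega\ge3/4$. Therefore

$$\tfrac23\kappa\le\mu(y,0)\le\tfrac43\kappa\qquad\forall y\in\Sigma_\delta. \tag{13}$$

**Step 3: recovery of the scalar factor.** Put $v=G(x)+\mu x$. If $\|x\|<1$ and $v\ne0$, the equation $\|x-sv\|=1$ has the positive root
$$s=s(y,u)=\frac{\langle x,v\rangle+\sqrt{\langle x,v\rangle^2+(1-\|x\|^2)\|v\|^2}}{\|v\|^2}.$$
Suppose also that $0<s\mu<1$, and define
$$H(y,u)=\frac s{\alpha(1-s\mu)} .$$
Then $x-\alpha HG(x)=(x-sv)/(1-s\mu)$. This point lies outside $\Omega$, and its projection is $x-sv$. By (12),

$$-x+P_\Omega\big(x-\alpha H(y,u)G(x)\big)=s\,\Psi'(y)\big[Sy-u(b+y)\big]. \tag{14}$$

Take $u=0$ and let $\kappa\to0$. Uniformly for $y\in\Sigma_\delta$, we have $x\to x^*+y$, $v\to-Sy$ and $\mu\to0$. The limits satisfy
$$\|y\|\le\delta\le r,\qquad\|Sy\|=\delta,\qquad|\langle x^*+y,Sy\rangle|=|\langle x^*,Sy\rangle|\le r\delta .$$
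By (10), the limit of $s/\alpha$ is within $\theta/2$ of $1$. In view of (13), we can now fix $\kappa$ so small that the conclusions of Step 2 hold and

$$\|x\|<1,\quad v\neq0,\quad0<s\mu<1,\quad|s/\alpha-1|<\theta,\quad|H-1|<\theta \tag{15}$$

on $\Sigma_\delta\times\{0\}$. By compactness, (15) persists on $\overline W\times[-\rho_0,\rho_0]$ for some $\rho_0>0$ and some open neighborhood $W$ of $\Sigma_\delta$ whose closure lies in the open unit ball. The functions $s$ and $H$ are smooth near this compact set.

Fix a smooth cutoff $\chi$ with support in $W$, with $0\le\chi\le1$ and $\chi=1$ on an open neighborhood $W'$ of $\Sigma_\delta$. For a $C^1$ function $u$ with $|u|\le\rho_0$, define
$$c_u(\Psi(y))=1+\chi(y)\big(H(y,u(y))-1\big)\quad(y\in W),\qquad c_u=1\ \text{ outside }\Psi(W).$$
Let $c_0$ correspond to $u\equiv0$. Then $\sup|c_u-1|<\theta$, the function $c_u$ is smooth if $u$ is, and $\|c_u-c_0\|_{C^1}\to0$ as $\|u\|_{C^1}\to0$. None of the choices made so far depends on $M$, $\xi$ or $\eta$.

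**Step 4: realization of the flow.** Given $M,\xi,\eta$, apply Lemma 6 with $\rho\le\rho_0$ so small that $Y(M)\subset W'$ and $\|c_u-c_0\|_{C^1}<\eta$. Put
$$c=c_u,\qquad X=\Psi\circ Y,\qquad\lambda=\frac1{\alpha\varepsilon}.$$
Then (a) holds, and $X(M)\subset\operatorname{int}\Omega$ by (15). Equation (14) becomes

$$f(\Psi(y))=\lambda\,s(y,u(y))\,\Psi'(y)V(y)\qquad\forall y\in W'. \tag{16}$$

Since $V\circ Y=\varepsilon\,\xi Y$, this proves (b) with $\tau=s(Y,u(Y))/\alpha$. By (16), systems (1) and (3) differ near their invariant manifolds by a diffeomorphism and by a time change whose rate lies between two positive constants. Both operations preserve local exponential stability, which proves (c). □

**Remark 1** For $\eta\le1$, Lemma 1 shows that all the operators in Theorem 2 have the common moduli
$$\gamma=(1-\theta)\kappa,\qquad L=3\|A\|\,(\|c_0\|_{C^1}+1).$$
They also have the same solution $x^*$. This point is locally exponentially stable, because near it the system reduces to $\dot x=-\lambda\alpha F(x)$. The parameter $\lambda$ only sets the unit of time, so $X(M)$ is invariant and locally exponentially stable for every $\lambda>0$.

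**Remark 2** A flow on an invariant manifold that avoids $x^*$ has no rest points, since the equilibrium is unique. Theorem 2 shows that, for smooth flows on closed manifolds, up to time change and in sufficiently high dimension, this is the only restriction.

The linear growth of $n$ with $m$ is also necessary. For $m=2^j+1$, the manifold $\mathbb{RP}^{m-1}\times S^1$ carries a nowhere vanishing field, and its first factor does not embed in $\mathbb R^{2m-3}$ [11, §11].

One system can even contain countably many prescribed flows, if $c$ is only required to be $C^1$.

**Corollary 1** *Let $x^*,\theta,A,\alpha,c_0$ be as in Theorem 2, and let $\eta>0$. Let $\xi_1,\xi_2,\dots$ be smooth nowhere vanishing vector fields on closed $m$-manifolds. There is a $C^1$ function $c$ satisfying Theorem 2(a) such that (1)–(2) realizes every $\xi_j$, up to a smooth positive time change, on its own locally exponentially stable invariant manifold.*

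*Proof* Choose $\delta_1<\delta_2<\dots<\delta$ with $\Sigma_{\delta_j}\subset W'$. Choose smooth cutoffs $\chi_j$, equal to $1$ near $\Sigma_{\delta_j}$, with pairwise disjoint supports in $W'$. Let $\rho>0$ be small. Apply Lemma 6 to $\xi_j$ and $\delta_j$, obtaining $u_j$ and $\Gamma_j$. With a sufficiently small tolerance, $\chi_j=1$ near $\Gamma_j$ and $\|\chi_ju_j\|_{C^1}\le2^{-j}\rho$. Then $u=\sum_j\chi_ju_j$ is $C^1$, satisfies $\|u\|_{C^1}\le\rho$, and equals $u_j$ near $\Gamma_j$. Take $c=c_u$ and use (16) near each $\Gamma_j$. □

## 4 Examples

**Example 1** Example 2 of [6] has $F(x)=(8-\|x\|)x$ on the ball of radius $5$, with $\gamma=3$ and $L=18$. The stability theorem of [6] applies for $\alpha<1/54$. Since the solution is the center, Theorem 1(a) gives
$$\|x(t)\|\le e^{-\lambda\min\{1,3\alpha\}t}\|x(0)\|$$
for every $\alpha>0$ and every feasible starting point.

**Example 2** Let $\psi$ be a diffeomorphism of a closed manifold of dimension $m-1$. Its suspension flow has no rest points, and a time change does not alter a first return map. By Theorem 2, $\psi$ is smoothly conjugate to a first return map of (1) on an attracting invariant manifold.

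For instance, take the automorphism $\psi(p_1,p_2)=(2p_1+p_2,\ p_1+p_2)$ of the torus $(\mathbb R/\mathbb Z)^2$, and let $\theta=0.01$. We obtain a strongly monotone affine problem on the unit ball of $\mathbb R^{22}$ and a step size $\alpha$. By Theorem 1(b), all its feasible trajectories converge exponentially. A suitable smooth variation of the gain by less than one percent creates an attractor with dense periodic orbits and a return map of positive entropy. The trajectories from a nonempty open set of feasible points then fail to converge to the solution.

**Example 3** On the torus $(\mathbb R/\mathbb Z)^2$, consider Bryant's field from [16, Proposition 1.9],
$$\xi=\sin(2\pi p_1)\,\partial_{p_1}+\cos(2\pi p_1)\,\partial_{p_2}.$$
Its closed orbits $p_1=0$ and $p_1=1/2$ represent opposite homology classes. Hence no closed one-form is positive on $\xi$, and the flow is not a time change of a suspension. Theorem 2 nevertheless realizes it, up to a time change, in the unit ball of $\mathbb R^{16}$. The local time functions $t_k$ of Lemma 4 are what allow the construction to handle such flows.

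## 5 Conclusion

For positive multiples of strongly monotone affine operators on a ball, with an interior solution, we have determined which solution positions guarantee stability for every step size in even dimensions $n\ge10$: only the center does. At any other interior position and for even $n\ge6m+4$, one matrix and one step size suffice to produce every smooth flow without rest points on a closed $m$-manifold as a local attractor, up to a time change. Only the scalar factor varies, and it stays uniformly close to $1$.

We have not estimated the size of the basins of attraction. It also remains open whether the time change can be removed, and whether a scalar factor alone has the same effect on a box or a simplex.
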